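# Rewriting Recursive Probabilistic Programs for Convergent Lazy Factored Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy factored inference (LFI) bounds a query to an infinite model by marking the unexpanded variables as unknown. Whether the bounds meet depends on the program text as well as on the model. We ask when a program can be unrolled a fixed number of times and rewritten, with its conditional distributions unchanged, so that they do meet. We consider programs in which each call makes a bounded number of independent subcalls and returns one of a bounded number of values, and we measure convergence uniformly over calls. If the worst-case influence of the variables at depth $d$ decays exponentially, rewriting brings LFI arbitrarily close to that rate of decay, which is optimal. If all values have probabilities bounded away from zero, exponential decay is also necessary for any rewriting to converge. Hence every almost surely terminating program of this kind with finitely many distinct calls can, once impossible values are removed, be rewritten to have exponentially converging bounds and finite expected running time. When calls may return infinite lazy streams, exponential decay is no longer sufficient.

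## 1. INTRODUCTION

A short recursive program can define a Bayesian network with infinitely many variables. Lazy factored inference (Pfeffer et al., 2015) expands such a network to a finite depth and gives the variables at the frontier a special value $*$, meaning "not yet computed." An ordinary factored algorithm then produces lower and upper bounds on the query. Pfeffer et al. show that, with exact inference and no new evidence, the bounds tighten with depth. They also observe that the bounds need not meet.

Their motivation draws on two reasons why a distant variable may not matter. It may have little *influence*, so that changing it barely moves the distribution of the query. Or it may be *contextually irrelevant*, so that most executions never consult it. Influence is a property of the model, while relevance is a property of the text, and LFI detects only the latter. This suggests a question: **can small influence always be turned into irrelevance by rewriting the program?**

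We answer it for *tree programs*, whose calls make boundedly many independent subcalls and have ranges of bounded size. The influence must decay exponentially. If it does, we construct a rewriting whose bounds close at nearly the same rate, even when the conditional distributions contain zeros. If it decays more slowly, and the marginal probabilities are bounded away from zero, no rewriting converges at all. Under that positivity condition, a model on which LFI can be made to converge is therefore one on which it can be made to converge exponentially.

We begin with a running example, then define rewriting and describe our construction in four steps. Next we state the main theorems. Two examples show that the dependence on the amount of unrolling is tight and that the restriction to tree programs cannot be dropped. We finish with related work. Proofs are in the supplement at the end.

## 2. NOISY MAJORITY EXAMPLE

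The following Figaro program takes a noisy vote among three recursive calls, which are understood lazily. The parameter $\theta\in(0,1]$ sets the strength of the signal.

```
val bias = Array(-1.0/4, -5.0/12, 5.0/12, 1.0/4)
def vote(): Element[Boolean] =
  Chain(Apply(vote(), vote(), vote(), countTrue),
        (n: Int) => Flip(0.5 + theta * bias(n)))
```

Writing the Booleans as $\pm1$, the mean of the result given the three subcalls is

$$f(x_1,x_2,x_3)=\theta\left(\frac{x_1+x_2+x_3}{3}-\frac{x_1x_2x_3}{2}\right).$$

The influence of depth $d$ on the result tends to zero for every $\theta$. It has order $\theta^d$ when $\theta<1$ and order $d^{-1/2}$ when $\theta=1$. Nevertheless LFI returns the bounds $(0,1)$ at every depth, because `Apply` yields $*$ whenever an argument is $*$.

The same conditional distribution can be written differently. With probability $1-5\theta/6$ return a fair coin, and otherwise read the three subcalls and use a rescaled bias. This body reads $5\theta/2$ subcalls on average, so LFI converges for $\theta<2/5$.

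We will see that for $\theta>2/3$ no way of writing this body converges. For every $\theta<1$, convergence is restored by unrolling several levels and rewriting them together. At $\theta=1$, no amount of unrolling is enough.

## 3. REWRITING A PROGRAM FOR LFI

**Definition 1 (Tree Program).** *A* tree program *has a finite or infinite set of* calls*, each a function together with its arguments. A call $v$ has a range $S_v$ of at most $q$ values, $k$ subcalls $v1,\dots,vk$, and a* body*. The body is a finite network of finite-range atomic, `Apply` and `Chain` elements that computes the result from the subcalls. Every occurrence of a subcall is a fresh element.*

Values may be tuples, and elements may be shared inside a body. A call with fewer than $k$ subcalls is padded with unused ones. We call the program *finite* if it has finitely many distinct calls.

The body of $v$ defines a conditional distribution $K_v$ of the result given the subcalls. Unfolding $v$ gives a Bayesian network on an infinite $k$-ary tree. The nodes at depth $d$ form its *frontier*, and $P_v^d(x)$ is the distribution of the root when the frontier is set to $x$. Depth always counts calls of the original program.

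In LFI, an `Apply` is $*$ if any argument is $*$. A `Chain` is $*$ if its first argument is, and otherwise takes the value of the selected branch. So a body returns $*$ exactly when evaluating it on demand reads a subcall whose value is $*$. A body thus acts as a randomized decision tree over its subcalls. Conversely, any such tree can be written as a `Select` followed by nested `Chain`s. The *cost* of a body is the expected number of subcalls it reads, maximized over their values.

**Definition 2 (Gap and Influence).** *The* gap $g_d$ *is the supremum over calls of the probability that the root is $*$ when the whole frontier at depth $d$ is $*$. The* influence *is*

$$\delta_d=\sup_v\ \max_{x,x'}\ \mathrm{TV}\big(P_v^d(x),P_v^d(x')\big),$$

*with $\delta_0=1$. Its* rate *is $\lambda=\limsup_d\delta_d^{1/d}$.*

Without evidence, the probability of $*$ is the distance between LFI's two bounds. It is also the probability that lazy evaluation starts a call at depth $d$. We say that LFI *converges* if $g_d\to0$.

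By convexity, $\delta_d$ is nonincreasing and also bounds the effect of random frontier values. If $\delta_d\to0$, then $P_v^d(x)$ tends to a distribution $\pi_v$ that does not depend on the frontier, and $\pi_v=K_v(\pi_{v1},\dots,\pi_{vk})$.

**Definition 3 (Rewriting).** *An* $m$-fold rewriting *gives each call $v$ a new body. Its subcalls are the $k^m$ nodes at depth $m$ below $v$, and its conditional distribution is exactly $P_v^m$. The* cost *of the rewriting is the supremum of the costs of its bodies.*

A rewriting is again a tree program, and it is finite if the original is. It defines the same network on depths $0,m,2m,\dots$, whatever values are placed on a frontier. The skipped nodes can be restored by drawing them from their original conditional distribution given the top and bottom of their block.

A run that reads no frontier node returns the same value for every frontier. Every $m$-fold rewriting therefore satisfies

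$$\text{cost}\ \ge\ \delta_m,\qquad g_{jm}\ \ge\ \delta_{jm}\quad\text{for all } j. \tag{1}$$

Our construction approaches these lower bounds in four steps:

1. Unroll the program and split the distributions near the frontier.
2. Separate dependence on one child from dependence on several.
3. Remove the common part of each path.
4. Assemble the body.

## 4. THE STEPS OF THE REWRITING

We write $|\cdot|$ for the $\ell_1$ norm and extend each $K_u$ to a multilinear map on vectors. For a node $u$ of the unrolled tree, let $P_u(x)$ be its distribution when the frontier is $x$. Working upward, we will write

$$P_u(x)=b_u+r_u(x),$$

where both terms are nonnegative and $b_u$ does not depend on $x$. The mass $|r_u|=1-|b_u|$ then does not depend on $x$ either. It is the probability that $u$ is *awake*, meaning that it may need to look at the frontier.

### 4.1 STEP 1: UNROLL AND SPLIT

Unroll $m$ levels, and fix a constant $h$. If $m\le h$, keep the unrolled program as it is. Otherwise, a node at height $h+t$ above the frontier is said to have *level* $t$. For a node $w$ of level $0$, set

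$$b_w(y)=\min_x P_w(x)(y),\qquad Q_w=r_w=P_w-b_w .$$

Then $|r_w|\le q\delta_h$, so these nodes are rarely awake when $h$ is large.

### 4.2 STEP 2: SEPARATE SINGLE FROM MULTIPLE DEPENDENCE

Let $u$ have level at least $1$. Expanding $P_u=K_u(b_{u1}+r_{u1},\dots,b_{uk}+r_{uk})$ gives

$$P_u=K_u(b_{u1},\dots,b_{uk})+\sum_i L_{u,ui}\,r_{ui}+Q_u. \tag{2}$$

Here $L_{u,ui}$ is the matrix of the map $z\mapsto K_u(b_{u1},\dots,z,\dots,b_{uk})$, with $z$ in position $i$. The remainder $Q_u$ collects the terms in which at least two children are awake, so its mass is of second order.

### 4.3 STEP 3: REMOVE THE COMMON PART OF EACH PATH

For a node $w$ of nonnegative level below $u$, let $L_{u,w}$ be the product of the matrices from Step 2 along the path between them. For a matrix $M$, define

$$M^\circ(y,x)=M(y,x)-\min_{x'}M(y,x').$$

This removes the part of $M$ that is common to all inputs. Now set

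$$r_u=Q_u+\sum_{w\text{ below }u}L_{u,w}^\circ\,Q_w,\qquad b_u=P_u-r_u. \tag{3}$$

The common part is removed from the whole product. Removing it one edge at a time could lose a constant factor at every level.

**Proposition 1.** *For every node $u$, the vector $b_u$ is nonnegative and does not depend on the frontier.*

### 4.4 STEP 4: ASSEMBLE THE BODY

Each term above has a mass that does not depend on the frontier, so we can choose among terms before reading anything. To sample a sum, choose a term with probability proportional to its mass and sample its normalization, as follows.

1. For $b_u$, draw from a known distribution.
2. For $r_u$, use the sum (3).
3. For $L^\circ_{u,w}Q_w$, sample $Q_w$ and pass the result through the normalized matrix $L_{u,w}^\circ$.
4. For $Q_w$ at level $0$, read the $k^h$ frontier nodes below $w$ and draw from $Q_w(x)$.
5. For $Q_w$ at a higher level, choose the set of awake children. Sample $r$ for those children and $b$ for the others, and apply $K_w$.

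The new body of $v$ samples $b_v+r_v=P_v^m$. The construction uses only arithmetic and minima on the top $m$ levels. It does not need $\pi_v$, and rational probabilities stay rational.

## 5. ANALYSIS

Our first result says that the construction comes within a constant factor of the influence, up to a mild smoothing of the sequence $\delta_d$.

**Theorem 1.** *Consider a tree program with $\lambda<1$. Fix $\sigma$ with $\lambda^2<\sigma<1$, and let $\varphi_d=\max_{0\le s\le d}\sigma^s\delta_{d-s}$. There are constants $h$ and $C$, independent of $m$, for which the $m$-fold rewriting of Section 4 has a cost $R_m$ satisfying*

$$\delta_m\le R_m\le C\varphi_m .$$

*Its gap satisfies $g_{jm}\le R_m^{\,j}$. If $R_m<1$, lazy evaluation of any rewritten call makes at most $1/(1-R_m)$ calls in expectation.*

For example, suppose $\delta_d=O(\theta^d)$ with $0<\theta<1$. Taking $\sigma=\theta$ gives $R_m=O(\theta^m)$, so the gap decays at a rate of at most $\theta(1+O(1/m))$ per level. Together with (1), this shows that **when $\lambda<1$, the infimum of LFI's rate over all rewritings is exactly $\lambda$.**

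Our second result is the converse.

**Theorem 2.** *Consider a tree program with $\delta_d\to0$. Assume that $\pi_v(y)\ge\pi_{\min}>0$ for all calls $v$ and all $y\in S_v$. The following are equivalent.*

1. *LFI converges on some rewriting.*
2. *The influence decays exponentially, that is, $\lambda<1$.*
3. *Some rewriting has an exponentially decaying gap, and its lazy evaluation makes a bounded expected number of calls.*

If $\delta_d$ does not tend to zero, all three statements fail by (1). This is the situation in the nonconvergent example of Pfeffer et al., where $\delta_d=1$.

For finite programs, the positivity assumption can be arranged by trimming the ranges.

**Corollary 1.** *Suppose that lazy evaluation of every call of a finite tree program terminates almost surely. Remove from each range the values that are returned with probability zero. The resulting program has a rewriting with an exponentially decaying gap and a finite expected number of calls.*

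For instance, consider a call that returns a coin with probability $1/2$ and otherwise applies a Boolean function to two copies of itself. As written, it has gap of order $1/d$ and infinite expected running time. The corollary says that both are artifacts of the text, for every Boolean function and, more generally, every terminating finite program.

The upper bounds carry over to evidence. Suppose that the query and the conditions are computed by a finite network from $n$ top-level calls, and that the evidence has probability $p>0$. LFI divides its lower bounds $l_i$ by a normalizer $U\ge p$, and its bounds differ by $(U-\sum_{i\text{ regular}}l_i)/U$. The numerator is at most the probability that one of the $n$ calls is $*$. The posterior bounds therefore differ by at most $ng_d/p$.

## 6. THE LIMITS OF REWRITING

### 6.1 HOW MUCH UNROLLING IS NEEDED

We return to the program of Section 2.

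**Proposition 2.** *For `vote`, $\delta_d=\Theta(\theta^d)$ if $\theta<1$, and $\delta_d\sim d^{-1/2}$ if $\theta=1$. Every $m$-fold rewriting on which LFI converges satisfies*

$$\liminf_{j\to\infty}\ \frac{g_{(j+1)m}}{g_{jm}}\ \ge\ \frac32\,\theta^m .$$

Convergence thus requires $\frac32\theta^m\le1$. The necessary unrolling grows at least like $1/(1-\theta)$, and nothing works at $\theta=1$. For $\theta<1$, the rate per level is at least $\theta(3/2)^{1/m}$. So the $O(1/m)$ term after Theorem 1 cannot be improved, and the optimal rate need not be attained.

### 6.2 SHARED INFINITE STREAMS

Figaro also allows a call to return a lazy data structure, whose entries share the call's random choices. Such a program need not be a tree program. Consider the following one.

```
def bits(): Int => Element[Boolean] = {
  lazy val below = bits()
  val b = Select(0.5 -> 0, 0.5 -> 1)
  val mask = freshMask()
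  memo(n => Apply(Chain(b, (c: Int) => below(2*n + c)),
                  mask(n), xor))}
```

The stream at depth $t$ is $X_t(n)=X_{t+1}(2n+B_t)\oplus \mathrm{mask}_t(n)$, where $B_t$ is a fair bit. The mask is the small-bias generator of Alon et al. (1992), applied on dyadic blocks. For each $j\ge0$, draw $\alpha_j,\beta_j$ uniformly from $\mathrm{GF}(2^{j+2})$. For $2^j\le n+1<2^{j+1}$, let $\mathrm{mask}(n)$ be the inner product mod 2 of the bit representations of $\alpha_j^{n+1}$ and $\beta_j$.

Here we allow a very broad notion of rewriting. An $m$-fold rewriting is any sequence of independent random maps $\Phi_0,\Phi_m,\Phi_{2m},\dots$ on streams such that $\Phi_t(x)$ has the distribution of $X_t$ given $X_{t+m}=x$. We use only one property of LFI: an entry of $X_t$ is regular only if it has the same value for every way of filling in the stars of $X_{t+m}$.

**Theorem 3.** *For `bits`, whatever stream is placed at depth $d$, any $s$ entries of $X_0$ are within total variation $2^{s/2-d}$ of uniform. Nevertheless, for every $m$ and every $m$-fold rewriting, the gap for the query $X_0(0)$ is bounded away from zero as the depth grows.*

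The mask hides the frontier from any fixed set of entries, but it has too little entropy to erase it.

## 7. DISCUSSION AND RELATED WORK

### 7.1 CONNECTION TO PERFECT SAMPLING

Propagating $*$ is closely related to coupling from the past (Propp and Wilson, 1996), and especially to the envelope automata of Bušić, Mairesse, and Marcovici (2013). For a single Markov chain, Foss and Tweedie (1998) showed that successful coupling from the past corresponds to uniform ergodicity. When $k=1$, Theorem 1 reduces to the classical Doeblin splitting. With branching, that splitting alone may read all $k^m$ frontier nodes whenever it is awake, and so it only handles $\lambda<1/k$. Theorem 1 reaches every $\lambda<1$.

Anand and Jerrum (2022) use such a splitting to sample spin systems, and need correlations to decay faster than the graph grows. Lubetzky and Sly (2017) reduce the number of neighbors that an update reads by expanding the update rule in a Fourier series.

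The closest results are the recent local samplers of Davies and Tan (2026) and Liu et al. (2026), which remove the growth condition. They share with our construction the principle that first-order terms determine the expected number of recursive calls. They sample a marginal by making repeated independent calls. They start from a bound on derivatives or total sensitivity, and work with probabilities bounded away from zero. Theorem 1 assumes only the decay of worst-case influence, from which it derives the derivative bound. It allows zeros, reads each variable at most once, preserves the whole conditional distribution, and matches the lower bound (1) up to a constant factor and the smoothing in $\varphi_m$. We know of no earlier counterpart of Theorem 2.

For shared variables, Bérard (2021) constructs a local coupling from the past for exponentially ergodic one-dimensional probabilistic cellular automata with positive rates. Bérard (2022) gives an automaton for which every basic one-step coupling fails. Our stream is not a cellular automaton, but Theorem 3 excludes all block lengths and nonlocal couplings as well. The stream is a masked version of the split-words process, and the entropy argument comes from the theory of nonstandard filtrations (Vershik, 1995; Smorodinsky, 1998).

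### 7.2 OTHER RELATED WORK

Pfeffer and Koller (2000) study the semantics of recursive probability models and anytime inference for them. Later convergence results for guaranteed bounds (Beutner, Ong, and Zaiser, 2022; Zaiser, Murawski, and Ong, 2025) concern a fixed program text. So do the running time bounds of Brázdil et al. (2010) for recursive programs. The theory of recursive tree processes asks whether given random maps determine the root (Aldous and Bandyopadhyay, 2005; Mach, Sturm, and Swart, 2020). We instead optimize over the maps.

Our proofs borrow two further tools. Lemmas 1 and 2 combine Landau's interpolation inequality with the principle that linear instability implies nonlinear instability (Henry, 1981). Lemma 5 uses the orthogonality argument with which O'Donnell and Servedio (2007) bound the linear Fourier coefficients of a decision tree.

Theorem 2 depends on the sequential nature of `Chain`. Consider a call that returns a fair coin with probability $1/3$, and otherwise the majority of three copies of itself. Its influence obeys $\delta_{d+1}=\delta_d-\delta_d^3/3$, so LFI converges on none of its rewritings. Now suppose that a majority gate could return a regular value as soon as two regular inputs agree. The gap would then obey the same recurrence and tend to zero.

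## 8. CONCLUSION AND FUTURE WORK

For tree programs with marginals bounded away from zero, LFI can be made to converge exactly when the model forgets its frontier exponentially fast. The best achievable rate is then the rate of forgetting. For programs that return lazy streams, exponential forgetting is not sufficient.

We have not implemented the construction. Its bodies can have size exponential in $m$, and we give no explicit bound on the constants $h$ and $C$. Natural next steps are to bound these constants, and to identify classes of programs with shared data structures for which Theorem 1 still holds.

## REFERENCES

- Aldous, D., and Bandyopadhyay, A. (2005). A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15.
- Alon, N., Goldreich, O., Håstad, J., and Peralta, R. (1992). Simple constructions of almost k-wise independent random variables. *Random Struct. Algorithms* 3.
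- Anand, K., and Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* 51.
- Bérard, J. (2021). Coupling from the past for exponentially ergodic one-dimensional probabilistic cellular automata. arXiv:2106.07219.
- Bérard, J. (2022). A probabilistic cellular automaton that admits no successful basic i.i.d. coupling. arXiv:2207.14569.
- Beutner, R., Ong, L., and Zaiser, F. (2022). Guaranteed bounds for posterior inference in universal probabilistic programming. arXiv:2204.02948.
- Brázdil, T., Kiefer, S., Kučera, A., and Hutařová Vařeková, I. (2010). Runtime analysis of probabilistic programs with unbounded recursion. arXiv:1007.1710.
- Bušić, A., Mairesse, J., and Marcovici, I. (2013). Probabilistic cellular automata, invariant measures, and perfect sampling. *Adv. Appl. Probab.* 45.
- Davies, E., and Tan, B. (2026). Perfect marginal sampling throughout strict tree uniqueness. arXiv:2612.19537.
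- Foss, S., and Tweedie, R. (1998). Perfect simulation and backward coupling. *Stochastic Models* 14.
- Henry, D. (1981). *Geometric Theory of Semilinear Parabolic Equations.* Springer.
- Liu, H., Wang, C., Yin, Y., and Zhou, C. (2026). Exact local sampling from coupling independence. arXiv:2612.31093.
- Lubetzky, E., and Sly, A. (2017). Universality of cutoff for the Ising model. *Ann. Probab.* 45.
- Mach, T., Sturm, A., and Swart, J. (2020). Recursive tree processes and the mean-field limit of stochastic flows. arXiv:1812.10787.
- O'Donnell, R., and Servedio, R. (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37.
- Pfeffer, A., and Koller, D. (2000). Semantics and inference for recursive probability models. *AAAI*.
- Pfeffer, A., Ruttenberg, B., Sliva, A., Howard, M., and Takata, G. (2015). Lazy factored inference for functional probabilistic programming. arXiv:1509.03564.
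- Propp, J., and Wilson, D. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms* 9.
- Smorodinsky, M. (1998). Processes with no standard extension. *Israel J. Math.* 107.
- Vershik, A. (1995). The theory of decreasing sequences of measurable partitions. *St. Petersburg Math. J.* 6.
- Zaiser, F., Murawski, A., and Ong, L. (2025). Guaranteed bounds on posterior distributions of discrete probabilistic programs with loops. arXiv:2411.10393.

## SUPPLEMENT: PROOFS

### A. NOTATION AND PROOF OF PROPOSITION 1

Every matrix below has equal column sums. For such a matrix $M$, let $\tau(M)$ be half the largest $\ell_1$ distance between two columns, and let

$$\mathrm{osc}_y(M)=\max_xM(y,x)-\min_xM(y,x).$$

Then $|Mz|\le\tau(M)|z|$ whenever the entries of $z$ sum to zero. The quantity $\tau$ is subadditive and submultiplicative, and

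$$\mathrm{osc}_y(M)\le\tau(M)\le\tfrac12\sum_y\mathrm{osc}_y(M).$$

In particular, the column sums of $M^\circ$ are at most $q\tau(M)$. The matrix $M^\circ$ depends only on the differences between the columns of $M$.

Suppose that the frontier nodes are independent with distributions $\xi=(\xi_w)$. For $w$ below $u$, let $J_{u,w}$ be the stochastic matrix that gives the distribution of $u$ when $w$ is set to a given value. It is the product of the one-step matrices along the path, and $J_{u,u}$ is the identity. Define $a_0=1$ and

$$a_n=\sup_{v,\xi}\sum_{w\text{ at depth }n}\tau(J_{v,w})\ \le\ k^n .$$

Differentiating along a segment gives

$$|P_v^n(\xi)-P_v^n(\xi')|\le a_n\max_w|\xi_w-\xi'_w|. \tag{4}$$

We also need a second-order estimate. Let $K$ be a conditional distribution with $N$ inputs, and let $p_i$ and $p_i+z_i$ be probability vectors. Changing the arguments one at a time, and then doing so again within each term, gives

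$$\Big|K(p+z)-K(p)-\sum_iK(p_1,\dots,z_i,\dots,p_N)\Big|\le\binom N2\max_i|z_i|^2. \tag{5}$$

**Proof of Proposition 1.** We use induction on the level. Level $0$ is immediate. By the induction hypothesis and multilinearity, each $Q_w$ is nonnegative and its mass does not depend on the frontier.

For $w$ equal to or below $ui$, put $M_w=L_{u,ui}L^\circ_{ui,w}$, reading $L^\circ_{ui,ui}$ as the identity. Substituting (3) for the children into (2) gives

$$b_u=K_u(b_{u1},\dots,b_{uk})+\sum_{w\text{ below }u}(M_w-L^\circ_{u,w})\,Q_w .$$

The matrix $M_w$ is nonnegative and has the same column differences as $L_{u,w}$. Hence $L^\circ_{u,w}=M_w^\circ$, and $M_w-M_w^\circ$ has identical nonnegative columns. Applying it to $Q_w(x)$ gives that column times $|Q_w|$, which does not depend on $x$. ∎

### B. PROOF OF THEOREM 1

We first show that small influence forces small derivatives.

**Lemma 1.** *Let $H_n=\sum_{s<n}a_{n-1-s}a_s^2$. For all $n\ge1$ and $0<\eta\le1$,*

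$$a_n\le q\delta_n/\eta+qk^2\eta H_n .$$

*Proof.* Fix $v$ and $\xi$, and evaluate all matrices $J$ at $\xi$. Let $\zeta$ be an assignment to the frontier at depth $n$, viewed as a family of point masses. Replace $\xi$ by $\xi+\eta(\zeta-\xi)$, and let $z_u$ be the resulting change in the distribution of $u$.

By (4), $|z_u|\le2\eta a_s$ at height $s$. By (5), a node at height $s+1$ satisfies $z_u=\sum_iJ_{u,ui}z_{ui}+e_u$, where $e_u$ sums to zero and $|e_u|\le2k^2\eta^2a_s^2$. These nodes lie at depth $n-1-s$, so their values of $\tau(J_{v,u})$ sum to at most $a_{n-1-s}$. Unfolding the recurrence gives

$$\Big|z_v-\eta\sum_wJ_{v,w}(\zeta_w-\xi_w)\Big|\le2k^2\eta^2H_n .$$

For two assignments $\zeta$ and $\zeta'$, the corresponding vectors $z_v$ differ by at most $2\delta_n$. Therefore

$$\Big|\sum_wJ_{v,w}(\zeta_w-\zeta'_w)\Big|\le2\delta_n/\eta+4k^2\eta H_n .$$

Fix $y$. Choose $\zeta_w$ to maximize and $\zeta_w'$ to minimize $J_{v,w}(y,\cdot)$. The vector on the left sums to zero, so its $y$ entry is at most half its norm. This gives $\sum_w\mathrm{osc}_y(J_{v,w})\le\delta_n/\eta+2k^2\eta H_n$. Sum over $y$ and divide by two. ∎

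The sequence $\varphi$ is nonincreasing and satisfies $\delta_n\le\varphi_n$ and $\varphi_{n-j}\le\sigma^{-j}\varphi_n$. Its exponential rate is at most $\max(\lambda,\sigma)<\sqrt\sigma$. Hence $G=\sum_s\sigma^{-s-1}\varphi_s^2$ is finite, and

$$\sum_{s<n}\varphi_{n-1-s}\,\varphi_s^2\le G\varphi_n. \tag{6}$$

**Lemma 2.** *There is a constant $A\ge1$ with $a_n\le A\varphi_n$ for all $n$.*

*Proof.* Let $\rho=\limsup a_n^{1/n}\le k$. We claim that $\rho\le\lambda$. If not, choose $\lambda'$ with $\lambda<\lambda'<\min(\rho,1)$. For any $\mu>\rho$ we have $H_n=O(n\nu^n)$, where $\nu=\max(\mu,\mu^2)$. Lemma 1 with $\eta=(\lambda'/\nu)^{n/2}$ gives $a_n=O(n(\lambda'\nu)^{n/2})$. Letting $\mu\downarrow\rho$ yields $\rho^2\le\lambda'\max(\rho,\rho^2)$, which contradicts the choice of $\lambda'$.

Since $\rho^2<\sigma$, the sum $B=\sum_s\sigma^{-s-1}a_s^2$ is finite. Fix $\eta\in(0,1]$ with $qk^2\eta B\le1/2$, and put $A=2q/\eta$. The claim holds at $n=0$. If it holds below $n$, then $H_n\le AB\varphi_n$. Lemma 1 then gives $a_n\le A\varphi_n/2+A\varphi_n/2$. ∎

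Put $\varepsilon=q\delta_h$, and choose $h$ so large that

$$16q^2k^2A^2G\,\varepsilon\le1. \tag{7}$$

Define the *weighted cost* of a term as its mass times the cost of sampling it by Step 4. This quantity is subadditive over sums. Let $\varepsilon_t$ and $c_t$ be the largest mass and weighted cost of $r_u$ over nodes of level $t$. For $s<t$, let $\ell(t,s)$ be the largest value, over nodes $u$ of level $t$, of $\sum_w\tau(L_{u,w})$, where $w$ ranges over the nodes of level $s$ below $u$. Put $\ell(t,t)=1$.

**Lemma 3.** *For all $0\le s\le t\le m-h$,*

$$\ell(t,s)\le2A\varphi_{t-s},\qquad\varepsilon_t\le4qA\varepsilon\varphi_t,\qquad c_t\le4qAk^h\varphi_t .$$

*Proof.* We use induction on $t$. At level $0$ we have $\varepsilon_0\le\varepsilon$ and $c_0\le k^h$. Suppose that the bounds hold below $t$.

Evaluate the matrices $J$ at any fixed frontier assignment $x$. A node $w$ of level $j$ has $|P_w(x)-b_w|\le\varepsilon_j$. Changing the siblings one at a time therefore gives $\tau(L_{u,ui}-J_{u,ui})\le(k-1)\varepsilon_j$ when $u$ has level $j+1$. Along a path $u=u_t,u_{t-1},\dots,u_s=w$, with $L_{w,w}$ the identity,

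$$L_{u,w}=J_{u,w}+\sum_{j=s}^{t-1}J_{u,u_{j+1}}\big(L_{u_{j+1},u_j}-J_{u_{j+1},u_j}\big)L_{u_j,w}.$$

Apply $\tau$ and sum over $w$. Using Lemma 2, the induction hypothesis, the inequality $\varphi_j\le\varphi_{j-s}$, and then (6) and (7), we obtain

$$\ell(t,s)\le a_{t-s}+\sum_{j=s}^{t-1}a_{t-1-j}\,k^2\varepsilon_j\,\ell(j,s)\le A\varphi_{t-s}\big(1+8qk^2A^2G\varepsilon\big)\le2A\varphi_{t-s}.$$

Next consider $Q_w$ at level $j+1$. Its mass is the probability that at least two of $k$ independent children are awake, which is at most $k^2\varepsilon_j^2$. A child contributes to its weighted cost only when another child is also awake. That cost is therefore at most $k^2\varepsilon_jc_j$.

In (3), the column sums of the matrices applied to the terms $Q_w$ of level $s$ total at most $2qA\varphi_{t-s}$. This includes the identity at $s=t$. Thus

$$\varepsilon_t\le2qA\Big(\varphi_t\varepsilon+k^2\sum_{j<t}\varphi_{t-1-j}\,\varepsilon_j^2\Big),\qquad c_t\le2qA\Big(\varphi_tk^h+k^2\sum_{j<t}\varphi_{t-1-j}\,\varepsilon_jc_j\Big).$$

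By the induction hypothesis and (6), the second term in each bracket is at most $16q^2k^2A^2G\varepsilon$ times the first. Now (7) completes the induction. ∎

**Proof of Theorem 1.** The lower bound is (1). For $m>h$, Lemma 3 applies to every call and gives

$$R_m\le4qAk^h\varphi_{m-h}\le4qA(k/\sigma)^h\varphi_m .$$

For $m\le h$, we have $R_m\le k^m\le(k/\sigma)^h\varphi_m$, because $\varphi_m\ge\sigma^m$.

To bound the gap, run a rewritten body on independent subcalls, each of which is $*$ with probability at most $g_{jm}$. Replace each $*$ by a fixed regular value. The original run returns $*$ only if the modified run reads a replaced subcall. Whether a subcall is read does not depend on its own value, so a union bound gives $g_{(j+1)m}\le R_m\,g_{jm}$.

If $R_m<1$, lazy evaluation therefore terminates almost surely. By the same independence, it starts at most $R_m^{\,j}$ calls at depth $jm$ in expectation. Summing over $j$ finishes the proof. ∎

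### C. PROOFS OF THEOREM 2 AND COROLLARY 1

Theorem 1 shows that statement 2 implies statement 3, and statement 3 implies statement 1. A rewriting is a tree program with the same distributions $\pi_v$ and with influence $\delta_{jm}$ after $j$ of its own levels. Since $\delta$ is nonincreasing, it remains to prove the following claim: *a tree program with $g_d\to0$ and $\pi_v(y)\ge\pi_{\min}$ has exponentially decaying influence.*

Give each node of the infinite tree its own random choices. Let $X_u$ be the result of lazily evaluating $u$, whether or not its parent asks for it. This evaluation terminates almost surely, and $X_u$ has distribution $\pi_u$. We evaluate the matrices $J$ at $\pi$, so that $J_{v,w}(y,x)=\Pr(X_v=y\mid X_w=x)$.

Let $I_{v,w}$ indicate that evaluating $v$ starts $w$, and let $p_{v,w}$ be its mean. This indicator depends only on choices that lie in the subtree of $v$ and outside the subtree of $w$. Hence $p_{v,w}=p_{v,u}\,p_{u,w}$ for any $u$ between $v$ and $w$. Define

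$$Z_n=\sum_{w\text{ at depth }n}I_{v,w},\qquad N_n=\sup_v\mathbb E Z_n\le k^n,\qquad N_0=1 .$$

Note that $\Pr(Z_n>0)\le g_n$.

**Lemma 4.** $\limsup_n N_n^{1/n}\le1$.

*Proof.* Suppose that the limit superior is $\rho>1$, and choose $\alpha$ with $\sqrt\rho<\alpha<\rho$. The sequence $N_n/\alpha^n$ is unbounded, so it sets a new record infinitely often. At such an $n$ we have $N_{n-i}\le\alpha^{-i}N_n$ for all $i\le n$, and in particular $N_n\ge1$.

Let $w\ne w'$ lie at depth $n$. Let $u$ be the node at which their paths separate, and let $u',u''$ be the children of $u$ on those paths. Then

$$I_{v,w}I_{v,w'}\le I_{v,u}I_{u',w}I_{u'',w'},$$

and the three factors on the right are independent. Summing over the depth $i$ of $u$ gives

$$\mathbb E\,Z_n(Z_n-1)\le k^2\sum_{i<n}N_iN_{n-1-i}^2\le C_0N_n^2,\qquad C_0=k^2\sum_{i\ge0}N_i\alpha^{-2(i+1)}<\infty .$$

Choose $v$ with $\mathbb EZ_n\ge N_n/2$. Then

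$$g_n\ge\frac{(\mathbb EZ_n)^2}{\mathbb EZ_n^2}\ge\frac1{4(1+C_0)}$$

for infinitely many $n$. This contradicts $g_n\to0$. ∎

**Lemma 5.** *If $p_{v,w}=0$, then $\tau(J_{v,w})=0$. Moreover, omitting such nodes from the sum,*

$$\chi_n:=\sup_v\sum_{w\text{ at depth }n}\frac{\tau(J_{v,w})^2}{p_{v,w}}\ \le\ \frac{q\,g_n}{2\pi_{\min}} .$$

*Proof.* Fix $v$ and $y$. For each $w$ at depth $n$, let $x_w$ maximize and $x_w'$ minimize $J_{v,w}(y,\cdot)$. Put

$$\psi_w=\frac{\mathbf 1\{X_w=x_w\}}{\pi_w(x_w)}-\frac{\mathbf 1\{X_w=x'_w\}}{\pi_w(x'_w)} .$$

Then $\mathbb E\psi_w=0$, $\mathbb E\psi_w^2\le2/\pi_{\min}$, and $\mathbb E[\mathbf 1\{X_v=y\}\psi_w]=\mathrm{osc}_y(J_{v,w})$.

The event $\{I_{v,w}=0,\ X_v=y\}$ depends only on choices outside the subtree of $w$, so it contributes zero to this expectation. Hence

$$\mathrm{osc}_y(J_{v,w})=\mathbb E\big[\mathbf 1\{X_v=y,\ Z_n>0\}\,I_{v,w}\psi_w\big].$$

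This proves the first assertion.

The variables $I_{v,w}\psi_w$ have second moments at most $2p_{v,w}/\pi_{\min}$. They are also orthogonal. Indeed, consider the event that $w$ and $w'$ are both started, with $w'$ later. This event and $\psi_w$ are determined by choices outside the subtree of $w'$, while $\psi_{w'}$ has mean zero. The same holds with $w$ and $w'$ exchanged. Bessel's inequality now gives

$$\sum_w\frac{\mathrm{osc}_y(J_{v,w})^2}{p_{v,w}}\le\frac2{\pi_{\min}}\Pr(X_v=y,\ Z_n>0).$$

Sum over $y$ and use $\tau^2\le\frac q4\sum_y\mathrm{osc}_y^2$. ∎

**Proof of Theorem 2.** Along a path, $p$ is multiplicative and $\tau(J)$ is submultiplicative. Hence $\chi_{n+n'}\le\chi_n\chi_{n'}$. By Lemma 5, $\chi_n\to0$, so $\chi_n$ decays exponentially. Cauchy–Schwarz and Lemma 4 then give

$$\sup_v\sum_{w\text{ at depth }n}\tau(J_{v,w})\le\sqrt{\chi_nN_n}\ \longrightarrow\ 0 .$$

Fix $n$ for which the left side is at most $1/4$. Let $D_d=\sup_{v,x}|P_v^d(x)-\pi_v|$, so that $\delta_d\le D_d\le2\delta_d$. Applying (5) to $P_v^n$ at the point $\pi$ gives

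$$D_{d+n}\le D_d/4+k^{2n}D_d^2 .$$

Since $D_d\to0$, we have $D_{d+n}\le D_d/2$ for all large $d$. Thus $\lambda<1$. ∎

**Proof of Corollary 1.** Almost sure termination of finitely many calls gives $g_d\to0$. Because $\pi_v=K_v(\pi_{v1},\dots,\pi_{vk})$, inputs in the supports of the $\pi_{vi}$ produce only outputs in the support of $\pi_v$. Restricting the ranges to these supports therefore gives a tree program with the same lazy evaluation. It has finitely many calls, so $\pi_{\min}>0$. Theorem 2 applies, with the program itself as the rewriting in statement 1. ∎

### D. PROOF OF PROPOSITION 2

The conditional mean of the root ranges between $-\delta_d$ and $\delta_d$, and both extremes are attained. The function $f$ is affine in each variable, so its extremes on a cube occur at the corners. This gives

$$\delta_{d+1}=\theta\max\Big(\delta_d-\tfrac12\delta_d^3,\ \tfrac13\delta_d+\tfrac12\delta_d^3\Big).$$

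Hence $\theta\delta_d(1-\delta_d^2/2)\le\delta_{d+1}<\theta\delta_d$, which gives $\delta_d=\Theta(\theta^d)$ for $\theta<1$. For $\theta=1$, the sequence decreases to the only fixed point, $0$. Eventually the first branch applies, so $\delta_{d+1}^{-2}-\delta_d^{-2}\to1$ and $\delta_d\sim d^{-1/2}$.

Let $F(x)$ be the mean of $P^m_v(x)$, and let $N=3^m$. The derivative $\partial_wF$ is a product of $m$ factors $\theta(\frac13-\frac12 yy')$, one for each node on the path to $w$. Here $y$ and $y'$ are the conditional means of that node's two siblings.

For uniform $x$, these factors are independent and each has mean $\theta/3$. In the factor next to the frontier, $yy'=\pm1$, so its mean absolute value is $\theta/2$. Therefore

$$\sum_w\mathbb E|\partial_wF|\ \ge\ 3^m\cdot\frac\theta2\cdot\Big(\frac\theta3\Big)^{m-1}=\frac32\theta^m .$$

Now consider any $m$-fold rewriting, and let $g=g_{jm}<1/2$. By (1), $g>0$. Each subcall is $*$ with probability $g$. It takes each regular value with probability at most $1/2$, since LFI's lower bounds are sound, and hence with probability at least $1/2-g$.

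Suppose that $w$ is the only $*$ and the other subcalls have values $x$. The body must then read $w$ with probability at least the total variation distance between the two completions, which is $|\partial_wF(x)|$. Summing over these disjoint events gives

$$g_{(j+1)m}\ \ge\ g\,(1-2g)^{N-1}\cdot\tfrac32\theta^m .$$

The claim follows because $g\to0$. ∎

### E. PROOF OF THEOREM 3

**Decay of influence.** For a nonempty set $\Lambda$ of positions in block $j$, averaging over $\beta_j$ gives

$$\mathbb E(-1)^{\sum_{n\in\Lambda}\mathrm{mask}(n)}=\Pr\Big(\sum_{n\in\Lambda}\alpha_j^{n+1}=0\Big)\in\big(0,\tfrac12\big].$$

This holds because the polynomial is nonzero, vanishes at $0$, and has degree below $2^{j+1}$. Blocks are independent, so the bias lies in $(0,\frac12]$ for every nonempty finite set of positions.

Condition on the bits $B_t$. A nonempty parity of entries of $X_0$ is then a parity of the frontier plus $d$ independent nonempty mask parities. Its bias is therefore at most $2^{-d}$ in absolute value. Parseval's identity and Cauchy–Schwarz give the stated bound on total variation.

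**Stars survive to a fixed depth.** Let $Y_t$ denote the first $2^t$ entries of $X_t$. In the original program,

$$Y_t(n)=Y_{t+m}(2^mn+\beta)\oplus(\text{a sum of } m \text{ mask bits}),$$

where $\beta$ is uniform on $\{0,\dots,2^m-1\}$. Depth $s$ contributes one bit for $B_s$ and $\sum_{j\le s}2(j+2)$ bits for the mask, at most $(s+3)^2$ in all. So $Y_t$ is a function of $Y_{t+m}$ and of independent noise $W$ whose entropy is at most $e_t=m(t+m+2)^2$.

Fix a rewriting and a multiple $T$ of $m$. Let $X_T$ be a uniformly random stream independent of the maps, and put $X_t=\Phi_t(X_{t+m})$. Define

$$\kappa_t=2^{-t}H(Y_t\mid\Phi_t,\Phi_{t+m},\dots,\Phi_{T-m}),\qquad\kappa_T=1 .$$

Condition on the maps deeper than $\Phi_t$. Since $\Phi_t$ is independent of $Y_{t+m}$,

$$H(Y_t\mid\Phi_t)\ge I(Y_{t+m};Y_t\mid\Phi_t)\ge I(Y_{t+m};Y_t)=H(Y_t)-H(Y_t\mid Y_{t+m}).$$

The last expression depends only on the joint distribution of $Y_t$ and $Y_{t+m}$, so we may evaluate it using the original program. There, $H(Y_t\mid Y_{t+m})\le e_t$. Subadditivity of entropy over the $2^m$ residue classes gives

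$$H(Y_t)\ge H(Y_t\mid W)\ge2^{-m}H(Y_{t+m}).$$

Averaging over the deeper maps, we obtain $\kappa_t\ge\kappa_{t+m}-2^{-t}e_t$.

Choose a multiple $t_0$ of $m$ with $\sum_{t\ge t_0}2^{-t}e_t\le1/2$. Then $\kappa_{t_0}\ge1/2$ for every $T\ge t_0$. Given the maps, the entropy of $Y_{t_0}$ is at most $2^{t_0}$, and it is zero if LFI makes all its entries regular. So with probability at least $1/2$, some entry of $Y_{t_0}$ is $*$.

**Stars reach the query.** Let $t<t_0$ be a multiple of $m$. For $n<2^t$,

$$\mathbb E\big[(-1)^{X_t(n)}\mid X_{t+m}=x\big]=2^{-m}\sum_\beta \omega_{n,\beta}\,(-1)^{x(2^mn+\beta)},$$

where each $\omega_{n,\beta}$ is a product of $m$ positive mask biases. Put $\gamma_t=2^{-m}\min_{n,\beta}\omega_{n,\beta}>0$.

Suppose that entry $2^mn+\beta$ of $Y_{t+m}$ is $*$. Fill in the stars in two ways that differ only at that entry. The resulting distributions of $X_t(n)$ differ by at least $\gamma_t$ in total variation. Since $\Phi_t$ is independent of the deeper maps, $X_t(n)$ is $*$ with conditional probability at least $\gamma_t$.

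Repeating this for $t=t_0-m,\dots,m,0$ shows that $X_0(0)$ is $*$ with probability at least $\frac12\prod_t\gamma_t$. This bound is positive and does not depend on $T$. ∎
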